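# Model Drift in Minimum Classification Error Learning With a Gaussian Sigmoid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum classification error learning by generalized probabilistic descent (MCE/GPD) is usually justified by convergence to a local minimum of a smoothed error. Afify, Li, and Jiang found that, for two Gaussian classes and a Gaussian sigmoid, the class means drift apart instead. This paper identifies a cause that does not depend on the data. If the error is smoothed by Gaussian perturbation of the class scores, and the model can rescale and offset those scores, the smoothed error obeys a heat equation. It then has no local minimum except at chance level, for any data and any number of classes. This covers Viterbi-scored Gaussian mixture hidden Markov models (HMMs) whose parameters are all trained and untied. For smooth models and almost all class priors, every stationary point is a strict saddle.**

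**For log-linear models with bounded features and class offsets, such as HMMs in natural parameters with fixed alignments, and for almost all priors, GPD with step sizes of order $n^{-\alpha}$, $1/2<\alpha<1$, diverges almost surely. Each limit direction near which the true error is continuously differentiable is stationary for the true error. On any finite training set, with almost any token weights, every margin tends to plus or minus infinity. Finally, among smooth symmetric sigmoids with positive slope, the two-class absence of local minima holds exactly for the Gaussian and Student distribution functions. It fails for the logistic sigmoid.**

***Index Terms*—Convergence analysis, generalized probabilistic descent, heat equation, hidden Markov models, minimum classification error, model drift.**

## I. Introduction

The MCE/GPD method [2], [3] replaces the classification error by a smooth function and applies stochastic gradient descent to it. Its standard guarantee is convergence, under regularity assumptions, to a local minimum of that function. This leaves open what happens to the true error.

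Afify, Li, and Jiang [1] studied this question for two one-dimensional Gaussian classes. They used the Gaussian distribution function $\Phi$ as the sigmoid, because it gives expectations in closed form, and they replaced the parameters by their expected values. In their analysis the true error settles, the smoothed error approaches it, and the means move apart without bound. Their experiments with HMMs on a finite training set showed a similar pattern, which they called model drift. They left its proof beyond the two-Gaussian example open.

We show that drift requires neither Gaussian data, nor a correct model, nor separable classes. It follows from the choice of $\Phi$ and the ability of the model to rescale and offset its scores. With the Gaussian smoothing defined in Section II, the results are as follows.

- For any such model and any data, the smoothed error has no local minimum except at chance level (Theorem 1). For smooth models and almost all priors, all stationary points are strict saddles (Theorem 2).
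- For log-linear models with bounded features and offsets, almost all priors, and the decreasing steps (3), the actual stochastic recursion diverges almost surely. Its limit directions are stationary for the *true* error wherever that error is continuously differentiable (Theorem 3).
- For the same models and steps, on any finite training set with almost any token weights, every margin diverges. The training error becomes constant and the smoothed error converges to it (Theorem 4). A weaker statement allows infrequent realignment of an HMM.
- For two classes, we determine the smooth symmetric sigmoids with positive slope for which Theorem 1 holds (Theorem 5). The logistic sigmoid is not one of them.

Section II defines the models and the algorithm. Section III states the main results and their limitations. Section IV treats other sigmoids, Section V discusses related work, and Section VI concludes. Proofs are in the appendices.

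## II. Algorithm Formulation

There are $K\ge2$ classes with priors $a_k>0$ and arbitrary distributions $P_k$ on a space $\mathcal X$. A token $\xi=(x,y)$ has $y=k$ with probability $a_k$, and $x\sim P_y$. A special case is a finite training set in which every class occurs and token $i$ is drawn with probability proportional to a weight $\omega_i>0$.

The classifier has real scores $g(x;w)=(g_1,\dots,g_K)$, with $w$ in an open set $\Omega\subset\mathbb R^N$. We identify score vectors that differ by a term common to all classes. The misclassification measure and the true error are
$$d(\xi;w)=\max_{k\ne y}g_k-g_y,\qquad e_T(w)=\Pr[d(\xi;w)\ge0].$$

Let $\zeta\sim\mathcal N(0,I_K/2)$, and define
$$\Lambda_k(g)=\Pr\Big[g_k+\zeta_k\le\max_{j\ne k}(g_j+\zeta_j)\Big].\tag{1}$$
The loss and the smoothed error are
$$\ell(w;\xi)=\Lambda_y(g(x;w)),\qquad e(w)=E\,\ell(w;\xi).\tag{2}$$
For $K=2$ the loss is $\Phi(d)$, exactly as in [1]. The GPD recursion uses independent tokens:
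$$w_{n+1}=w_n-\epsilon_n\nabla\ell(w_n;\xi_n),\qquad \epsilon_n=\epsilon n^{-\alpha},\quad \epsilon>0,\quad \tfrac12<\alpha<1.\tag{3}$$

*Definition:* A model is **scalable** if, for each $w$ and all $(\lambda,b)\in\mathbb R\times\mathbb R^K$ near $(1,0)$, there is a parameter $w^{\lambda,b}$, continuous in $(\lambda,b)$, with $w^{1,0}=w$ and
$$g(x;w^{\lambda,b})=\lambda g(x;w)+b.\tag{4}$$
A scalable model is **smooth** if $\mathcal X$ is a compact metric space, all $w$-derivatives of $g$ (including order zero) exist and are jointly continuous, and $w^{\lambda,b}$ is $C^\infty$ in $(w,\lambda,b)$. A smooth model is **log-linear** if $\Omega=\mathbb R^N$ and, for fixed vectors $v_j$,
$$g_k(x;w)=\langle w,\phi_k(x)\rangle,\qquad w^{\lambda,b}=\lambda w+\sum_jb_jv_j .$$

The following models are scalable.

*1) Gaussian means with a fixed common variance.* Suppose the means $\mu_k$ are affinely independent, as two distinct means in [1] are. Replace $\mu_k$ by $\lambda\mu_k+c$. Then (4) asks that $\lambda\mu_k\cdot c=(\lambda-\lambda^2)|\mu_k|^2/2-\sigma^2b_k$ up to a common term. This linear system is solvable, and we take its least-norm solution.

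*2) Viterbi-scored Gaussian mixture HMMs.* Let the model priors, transitions, mixture weights, means, and variances be trained and untied. Assume that each class model has an entry state, has an exit reachable from every state, and admits a path for every utterance.

Raise every factor of a path probability to the power $\lambda$. A Gaussian density becomes a constant times a Gaussian density with covariance divided by $\lambda$. Absorb the constant into the mixture weight, normalize the mixture weights, and move their normalizer to the outgoing transition weights $\tilde A_{ss'}$. The total weight $Z_s$ of paths from $s$ to the exit is finite and continuous for $\lambda$ near $1$. The transitions $\tilde A_{ss'}Z_{s'}/Z_s$ are stochastic, and they change all paths of one class by the same factor. The model prior absorbs that factor and $\exp(b_k)$. This renormalization is known [17].

*3) Scores with a trained slope and trained offsets.* Examples are forward-scored HMMs with a trained score scale and class offsets, and neural networks with an affine output layer.

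*4) Natural parameters.* Gaussian classifiers in unconstrained natural parameters are log-linear on bounded data. So are Gaussian mixture HMMs on a finite training set, once the state and component alignment of each token to each class is fixed. The vector $\phi_k(x)$ then holds a class indicator, occupancy and transition counts, and first- and second-order statistics.

## III. Algorithm Analysis

### A. Stationary Point Analysis

The function $\Lambda_k$ is a Gaussian convolution of the indicator of a cone. Hence it is entire, all its derivatives are bounded on $\mathbb R^K$, and $\Lambda_k(g/\sqrt t)$ solves $\partial_tu=\frac14\Delta u$. At $t=1$ this reads
$$\Delta\Lambda_k+2\,g\cdot\nabla\Lambda_k=0.\tag{5}$$
So wherever rescaling the scores has no first-order effect, the curvatures in the $K$ offsets sum to zero.

*Theorem 1:* Let the model be scalable and the data arbitrary. If $w$ is a local minimum of $e$, then $a_1=\dots=a_K$ and $e(w)=1-1/K$.

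With unequal priors there is thus no local minimum at all. With equal priors, any local minimum has the smoothed error of random guessing. No differentiability in $w$ is assumed, so the theorem applies with exact Viterbi decoding.

A descent method could still be caught at a degenerate stationary point, or at a saddle whose unstable directions receive no noise. The next result excludes both. Call a stationary point **excited** if $\nabla^2e$ has a negative eigenvalue there and, with positive probability, $\nabla\ell(w;\xi)$ has a nonzero component in the negative eigenspace.

*Theorem 2:* Fix a smooth model and $P_1,\dots,P_K$. There is a Lebesgue-null set $\mathcal E\subset(0,\infty)$, countable for a log-linear model, such that the following hold whenever $a_1/a_2\notin\mathcal E$.

(a) At every stationary point of $e$, the Hessian has a negative eigenvalue.

(b) If $K=2$, or the $P_k$ have a common support, or the model is log-linear, then every stationary point is excited.

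### B. Drift Analysis

We now turn to the recursion (3), with no added noise and no concentration approximation.

*Theorem 3:* Assume the hypotheses of Theorem 2(b). For every initialization and every $\epsilon>0$, the following hold almost surely.

(a) The iterates do not remain in any compact subset of $\Omega$. In particular, they do not converge in $\Omega$.

(b) If the model is log-linear, then $|w_n|\to\infty$ and $e(w_n)$ converges to a limit $e_\infty$. Every limit point $U$ of $w_n/|w_n|$ near which $e_T$ is $C^1$ satisfies
$$\nabla e_T(U)=0,\qquad e_T(U)=e_\infty .$$

The drift sharpens the sigmoid, so the algorithm ends by working on the true error. The differentiability condition is automatic in the following case.

*Corollary 1:* Let two classes have continuous, compactly supported densities $f_1,f_2$ on $\mathbb R^q$, and let $g_1-g_2=\langle w,(x,1)\rangle$. For all but countably many prior ratios, almost surely, $e_T(w_n)$ converges, $e(w_n)-e_T(w_n)\to0$, and $\nabla e_T(w_n/|w_n|)\to0$.

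Indeed, $e_T$ is a constant plus the integral of $a_2f_2-a_1f_1$ over a half-space. Its gradient is a continuous surface integral, and it is locally constant near $(0,\pm1)$. Hence it is $C^1$ away from $w=0$. For $q=1$, stationarity at a finite threshold $t$ is the Bayes condition $a_1f_1(t)=a_2f_2(t)$.

### C. Error Analysis

Divergence of $w_n$ alone could leave some training tokens near the decision boundary forever. The next theorem rules this out and gives the pattern reported in [1].

*Theorem 4:* Fix any finite training set and a log-linear model. For Lebesgue-almost every vector of token weights, every initialization, and every $\epsilon>0$, the following hold almost surely.

(a) For each token $i$, the measure $d_i(w_n)$ tends to $+\infty$ or to $-\infty$. Consequently, $e_T(w_n)$ is eventually constant and $e(w_n)$ converges to that constant.

(b) Suppose instead that the algorithm switches among a fixed finite family of log-linear models, such as those given by all HMM alignments. Switches may depend on the past. Assume that at most $m(n)=o(n^{1-\alpha}/\log^2n)$ occur in the first $n$ iterations. Then, for every $D$, the fraction of these iterations at which some token has $|d_i|\le D$ under the model in force tends to zero.

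### D. Discussion of Assumptions and Results

Some weights must be excluded. For two identical tokens with opposite labels and equal weights, $e\equiv1/2$. In a log-linear model, (3) is then a convergent martingale. Theorem 4 applies after an arbitrarily small random perturbation of the weights, drawn from any density.

Stationarity in Theorem 3 does not imply global optimality. For example, a hyperplane that misses the data is stationary. For nonlinear models, Theorem 3(a) does not say which parameter escapes.

Theorem 1 allows exact Viterbi decoding, but the trajectory results do not cover realignment at every step. They also use the decreasing steps of classical GPD theory. Constant steps, and the associated growth of classifier variance studied in [1], are not analyzed here.

## IV. Results for Other Sigmoids

Let $K=2$, and replace $\Phi(d)$ by $\psi(d)$, where $\psi$ is a smooth distribution function with an even, positive density $p$.

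*Theorem 5:*

(a) If $p$ is Gaussian, or a Student density $p(z)\propto(1+z^2/s^2)^{-m}$ with $s>0$ and $m>1/2$, then Theorem 1 holds for $\psi$.

(b) For every other $p$, there is a finite training set on the line with the following property. For a nonempty open set of token weights, the smoothed error of the affine classifier has a local minimum with positive definite Hessian. For small $\epsilon$, recursion (3) started near this minimum converges to it with positive probability.

For the logistic sigmoid an example is explicit. Put class 1 at $1,-2,4$ and class 2 at $-1,2,-4$. Give the two tokens at $\pm x$ the weight $c_x/(xp(x))$, where $(c_1,c_2,c_4)=(2,3,1)$. With $g_1-g_2=\lambda x+b$, the weighted loss is stationary at $(\lambda,b)=(1,0)$. Its Hessian there is diagonal, with entries approximately $0.422$ and $0.046$.

## V. Links to Other Work

Schlüter and Ney [4] showed that an MCE criterion bounds the Bayes error. That result concerns the criterion and does not describe the iterates. Biehl, Ghosh, and Hammer [5] analyzed prototype dynamics, including divergence, for two Gaussian clusters in a high-dimensional limit.

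Divergence of the weights is well understood for logistic-type losses on separable data [6], and for homogeneous networks after they fit the data [7]. Recent work gives rates for softmax classifiers with noiseless labels [8]. For log-linear policy gradient in bandits, convergence to a deterministic rule is known when the features preserve the order of the rewards [9], [10]. Theorems 3 and 4 assume no separability, label model, or order preservation.

Several ideas used here come from elsewhere. Gaussian perturbation of a decision rule underlies the probit loss of [11]. The heat equation and its maximum principle are central to scale-space theory [12], which has its own uniqueness theorems for kernels [13]. The elliptic equation for Student kernels is a form of the extension equation in [14]. A maximum principle was used to exclude local minima in certain networks in [15]. Avoidance of unstable points by stochastic approximation goes back to [16], under an assumption on the noise, and the two-trajectory argument in Appendix B is adapted from [18].

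The additional steps here are the removal of degenerate points by varying only the priors, the proof that the sampling noise reaches an unstable direction, and the treatment of saddles at infinity.

## VI. Summary

For scalable models, the Gaussian-smoothed classification error has no local minimum better than chance. For log-linear models with generic priors or token weights, decreasing-step GPD drifts to infinity, and on a finite training set its smoothed error converges to the true training error. The logistic sigmoid does not share this guarantee. Extending Theorem 4(a) to realignment at every step remains open.

## Appendix A

*Proof of Theorem 1:* Let $w$ be a local minimum, and set
$$u(t,b)=E\,\Lambda_y\big((g(x;w)+b)/\sqrt t\big).$$
If $R(b)$ denotes the true error of the scores $g+b$, then $u(t,b)=E\,R(b+\sqrt t\,\zeta)$. Since $R$ is bounded, $u$ solves the heat equation for $t>0$ and is analytic in $b$.

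By (4), $u$ has a local minimum at $(1,0)$. The strong maximum principle [19] says that a solution attaining its minimum over a cylinder at an interior point of the top face is constant on the cylinder. Thus $u(1,\cdot)$ is constant near $0$, and hence everywhere.

Letting $b_k\to+\infty$ gives $e(w)=1-a_k$ for every $k$. Therefore $a_k=1/K$. ∎

We need two more properties of (1). First,
$$\partial_j\Lambda_k>0\quad(j\ne k),\qquad \sum_j\partial_j\Lambda_k=0.\tag{6}$$
These follow from $1-\Lambda_k=E\prod_{j\ne k}\Phi(\sqrt2(g_k+\zeta_k-g_j))$. They say that $(\partial_j\Lambda_k)_{k,j}$ is the generator of an irreducible Markov chain.

Second, $1-\Lambda_k$ is the convolution of a Gaussian density with the indicator of a convex set. Convolutions of log-concave functions are log-concave [20], so
$$h\cdot\nabla\Lambda_k=0\quad\Longrightarrow\quad h^{T}\nabla^2\Lambda_k\,h\ge0.\tag{7}$$

*Proof of Theorem 2:* Let $v_0(w)$ and $v_j(w)$ be the derivatives of $w^{\lambda,b}$ in $\lambda$ and $b_j$ at $(1,0)$. Define
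$$B_{kj}(w)=\int\partial_j\Lambda_k(g(x;w))\,dP_k(x).$$
By (6), $B(w)$ is an irreducible generator. Its stationary distribution $\pi(w)$ is positive, smooth in $w$, and independent of $a$.

Let $\mathcal E$ be the set of critical values of $\pi_1/\pi_2$. It is null by Sard's theorem. In the log-linear case $\pi_1/\pi_2$ is analytic, and an analytic function has only countably many critical values [21].

Treat $a$ as a row vector. By (4), for all $w$,
$$\langle\nabla e,v_j\rangle=(aB)_j,\qquad \langle\nabla e,v_0\rangle=E[g\cdot\nabla\Lambda_y],\qquad \langle\nabla(aB)_j,v_j\rangle=E\,\partial_j^2\Lambda_y .$$
Now let $w$ be stationary, with Hessian $H$. Differentiating the first identity and using (5) gives
$$aB=0,\qquad Hv_j=\nabla(aB)_j,\qquad \sum_{j=1}^K\langle v_j,Hv_j\rangle=0.\tag{8}$$
In particular, $a=\pi(w)$.

Suppose $Hv_j=0$ for all $j$. Then $a\,\mathrm dB=0$, so differentiating $\pi B=0$ gives $(\mathrm d\pi)B=0$. Each directional derivative of $\pi$ is therefore a multiple of $\pi$. Its entries sum to zero, so it vanishes. This puts $a_1/a_2$ in $\mathcal E$, contrary to assumption.

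If all the $v_j$ were orthogonal to the negative eigenspace of $H$, every term of the sum in (8) would be nonnegative. Each would then vanish, forcing $Hv_j=0$. Hence some $v_j$ has a nonzero projection $u$ on that eigenspace, and
$$\langle u,Hv_j\rangle=\langle u,Hu\rangle<0.\tag{9}$$
This proves (a).

For (b), suppose $\langle u,\nabla\ell\rangle=0$ almost surely. Let $h(x)$ be the derivative of $g(x;w)$ along $u$. Then $h\cdot\nabla\Lambda_k=0$ on the support of $P_k$.

If $K=2$ or the supports agree, (6) forces $h(x)$ to have equal entries on these supports. Then $\langle u,Hv_j\rangle=E[h\cdot\nabla\partial_j\Lambda_y]=0$. If the model is log-linear, (7) gives $\langle u,Hu\rangle=E[h^T\nabla^2\Lambda_yh]\ge0$. Both conclusions contradict (9). ∎

## Appendix B

In this appendix, $\ell$ is any smooth loss on $\mathbb R^N$ whose derivatives of orders $0$ to $3$ are bounded uniformly in $\xi$. Log-linear models qualify. The **mass** of a set of iterations is the sum of their step sizes. Write $G_i=\nabla e(w_i)$.

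*Lemma 1:* Fix $0<\beta<\alpha-1/2$. Almost surely, for all large $n$ and all $l\ge k\ge n$,
$$|w_l-w_k|\le\sum_{k\le i<l}\epsilon_i|G_i|+n^{-\beta},\tag{10}$$
$$\sum_{k\le i<l}\epsilon_i|G_i|^2\le e(w_k)-e(w_l)+n^{-\beta}.\tag{11}$$
Moreover, $e(w_n)$ converges, $\sum\epsilon_i|G_i|^2<\infty$, and $G_n\to0$.

*Proof:* Put $\eta_i=\nabla\ell(w_i;\xi_i)-G_i$. Taylor's formula gives
$$e(w_{i+1})\le e(w_i)-\epsilon_i|G_i|^2-\epsilon_i\langle G_i,\eta_i\rangle+C\epsilon_i^2.\tag{12}$$
The martingales $\sum i^\beta\epsilon_i\eta_i$ and $\sum i^\beta\epsilon_i\langle G_i,\eta_i\rangle$ are bounded in $L^2$, so they converge. By summation by parts, the tails of the same series without the factor $i^\beta$ are $o(n^{-\beta})$. So is $\sum_{i\ge n}\epsilon_i^2$. This proves (10) and (11).

Since $e$ is bounded, (11) gives convergence of $e(w_n)$ and of $\sum\epsilon_i|G_i|^2$. Finally, $|G_{i+1}-G_i|\le C\epsilon_i$. Thus $|G_n|\ge2\tau$ forces $|G_i|\ge\tau$ over a following mass of at least $\tau/C$. For each $\tau>0$ this can happen only finitely often. ∎

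Let $\Pi_\kappa(w)$ be the projection on the eigenspaces of $\nabla^2e(w)$ with eigenvalues at most $-\kappa$. For independent tokens $\xi,\xi'$, define
$$A_\kappa=\Big\{w:\ E\big|\Pi_\kappa(w)\big(\nabla\ell(w;\xi)-\nabla\ell(w;\xi')\big)\big|^2\ge\kappa\Big\}.$$
These sets increase as $\kappa$ decreases. An excited stationary point is interior to some $A_\kappa$. Indeed, the sample gradient has mean zero there, and $\Pi_\kappa$ is continuous wherever $-\kappa$ is not an eigenvalue.

*Lemma 2:* Almost surely, for every $\kappa>0$, the iterations $i\le n$ with $w_i\in A_\kappa$ have mass $O(\log^2n)$.

*Proof:* *Step 1: escape.* We show that there are $\rho,\delta,c>0$ with the following property. For all large $n$ and all $w\in A_\kappa$, the recursion started at $w_n=w$ leaves the ball of radius $\rho$ about $w$ within mass $c\log n$, with probability at least $\delta$.

Put $H=\nabla^2e(w)$ and $\gamma=\kappa/(4N+4)$. Some interval $(-\mu-\gamma,-\mu+\gamma)\subset(-\kappa,-\kappa/2)$ contains no eigenvalue of $H$. Let $\Pi$ be the projection on the eigenspaces below this interval.

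Run two copies of the recursion, with independent tokens at step $n$ and identical tokens afterward. Let $\Delta_i$ be their difference. Since $w\in A_\kappa$ and the sample gradients are bounded, there are constants $\delta_0,c_0,Q>0$ such that, with probability at least $\delta_0$,
$$|\Pi\Delta_{n+1}|\ge c_0\epsilon_n,\qquad |(I-\Pi)\Delta_{n+1}|\le Q|\Pi\Delta_{n+1}|.\tag{13}$$
By Doob's inequality, with probability tending to one uniformly in $w$,
$$\sup_l\Big\|\sum_{n<i\le l}\epsilon_i\big(\nabla^2\ell(w;\xi_i)-H\big)\Big\|\le\rho.\tag{14}$$

Assume (13) and (14). While both copies remain in the ball,
$$\Delta_{i+1}=\big(I-\epsilon_i[\nabla^2\ell(w;\xi_i)+O(\rho)]\big)\Delta_i .$$
Divide the iterations after $n$ into blocks with mass in $[1,1+\epsilon_n]$. Within a block, the partial products of these matrices are bounded and have bounded total variation. Summation by parts and (14) therefore bound the contribution of the centered Hessians by $O(\rho)$. By Gronwall's inequality, the product over a block is $\exp(-H)+O(\rho+\epsilon_n)$.

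The matrix $\exp(-H)$ expands the range of $\Pi$ by at least $\exp(\mu+\gamma)$, and its orthogonal complement by at most $\exp(\mu-\gamma)$. For small $\rho$ and large $n$, each block thus preserves the cone condition in (13) and multiplies $|\Pi\Delta|$ by at least $\exp(\kappa/2)$.

After $O(\log n)$ blocks we would have $|\Delta|>2\rho$, so one copy must have left the ball. The copies have the same law, which proves the claim with $\delta=\delta_0/4$.

*Step 2: counting.* At a visit to $A_\kappa$ at a large time $\tau$, open a window of mass $c\log\tau$, up to one step. Open the next window at the first visit after this one closes. Call a window successful if the iterate leaves its ball.

Each window succeeds with conditional probability at least $\delta$. By the strong law for bounded martingale differences, the number of windows is at most $2/\delta$ times the number of successes, plus a finite random constant.

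By (10) and the Cauchy–Schwarz inequality, each sufficiently late successful window opened by time $n$ contributes at least $c'/\log n$ to $\sum\epsilon_i|G_i|^2$. This sum is finite. Hence $O(\log n)$ windows are opened by time $n$, each of mass $O(\log n)$. It suffices to apply this argument to $\kappa=1,1/2,1/3,\dots$. ∎

## Appendix C

*Proof of Theorem 3(a):* Fix a compact set $\mathcal K\subset\Omega$. Multiply $\ell$ by a smooth function with compact support in $\Omega$ that equals one near $\mathcal K$. Appendix B applies to the new loss, and the recursion is unchanged until it leaves $\mathcal K$.

If it never leaves, Lemma 1 shows that it approaches the stationary points in $\mathcal K$. By Theorem 2 and compactness, one $A_\kappa$ contains a neighborhood of these points. This contradicts Lemma 2, because the first $n$ iterations have mass of order $n^{1-\alpha}$. Countably many compact sets exhaust $\Omega$, which proves (a).

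*Proof of divergence in (b):* Lemma 1 gives the limit $e_\infty$. Suppose that $w_n$ has an accumulation point $w^*$. Then $w^*$ is stationary and $e(w^*)=e_\infty$.

Since $e$ is analytic, the Łojasiewicz inequality [22] gives a ball $\mathcal B$ about $w^*$ and constants $c>0$ and $0<\theta<1$ such that
$$|\nabla e|\ge c\,|e-e_\infty|^\theta\quad\text{on }\mathcal B.$$
Shrink $\mathcal B$ so that it lies in some $A_\kappa$.

Take a large $n$ with $w_n$ in the concentric ball of half the radius, and let $l$ be the next exit time from $\mathcal B$. By Lemma 2, $l\le2n$ and $[n,l)$ has mass $O(\log^2n)$. We bound the length $\sum_{n\le i<l}\epsilon_i|G_i|$.

For $u\ge n^{-\beta}$, apply (11) between the first and last indices in $[n,l)$ with $|e(w_i)-e_\infty|\le2u$. The sum of $\epsilon_i|G_i|^2$ over these indices is $O(u)$. Therefore those with $u<|e(w_i)-e_\infty|\le2u$ contribute $O(u^{1-\theta})$ to the length.

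Summing over $u=2^jn^{-\beta}$, $j\ge0$, gives $O(\sup_{i\ge n}|e(w_i)-e_\infty|^{1-\theta})$. By Cauchy–Schwarz, the remaining indices contribute $O(n^{-\beta/2}\log n)$. Both quantities tend to zero, so (10) contradicts the exit from $\mathcal B$. Hence $|w_n|\to\infty$.

*Proof of stationarity in (b):* We have
$$e(w)=E\,e_T\Big(w+\sum_j\zeta_jv_j\Big),$$
and $e_T$ is invariant under positive scaling of $w$. Let $r=|w|$. Use a smooth cutoff to split the density of $\zeta$ into a part supported in $|\zeta|\le2\sqrt r$ and a remainder supported in $|\zeta|\ge\sqrt r$.

For the first part, differentiate $e_T$ under the integral. For the remainder, note that a change in $w$ translates each token's scores. Its gradient is thus bounded by a constant times the $L^1$ norm of the gradient of the remainder density, which is $o(1/r)$. Uniformly for $w/r$ near $U$, as $r\to\infty$,
$$e(w)=e_T(w/r)+o(1),\qquad r\nabla e(w)=\nabla e_T(w/r)+o(1).$$
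The first relation gives $e_T(U)=e_\infty$.

Suppose $\nabla e_T(U)\ne0$. Then there are $c,\rho>0$ such that, for infinitely many $n$, we have $|\nabla e|\ge c/|w_n|$ on the ball of radius $\rho|w_n|$ about $w_n$. The iterates must leave this ball. By (10), for large $n$ the exit contributes at least $c\rho/2$ to $\sum_{i\ge n}\epsilon_i|G_i|^2$. This contradicts Lemma 1. ∎

## Appendix D

This appendix proves Theorem 4. Write $\ell_i$ for the loss of token $i$ and $g_{ik}$ for its scores. Normalizing the weights does not affect the conditions imposed in Steps 1 and 2, so there we let $\omega$ range over the positive orthant.

*Step 1: limits at infinity.* Any parameter sequence has a subsequence along which every $g_{ik}-\max_jg_{ij}$ converges in $[-\infty,0]$. Let $C_i$ be the nonempty set of classes with a finite limit. The differences $g_{ik}-g_{ij}$ with $j,k\in C_i$ form a linear function of $w$. Its range is closed, so some finite $w^*$ realizes all their limits.

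Define $\ell_i^C$ by (1), using only the classes in $C_i$, if $y_i\in C_i$. It is $0$ if $C_i=\{y_i\}$. Set $\ell_i^C=1$ if $y_i\notin C_i$. Put $e^C=\sum_i\omega_i\ell_i^C$.

The indicators in (1) converge for almost every $\zeta$, and derivatives can be placed on the Gaussian density. By dominated convergence, $\ell_i$ and all its derivatives converge along the subsequence to those of $\ell_i^C$ at $w^*$.

There are finitely many patterns $C$. Call $C$ **soft** if some token has $y_i\in C_i$ and $|C_i|\ge2$. For such a token, $0<\ell_i^C<1$ everywhere. If $C$ is not soft, then $e^C$ is a constant $\sum_{i\in S}\omega_i$ for some set $S$ of tokens. Call any such sum a **hard value**.

*Step 2: generic weights.* For almost every $\omega$, every stationary point of every soft $e^C$ has two properties:

(i) it is excited;

(ii) its value is not a hard value.

For (i), note that (5), (7), and (8) remain valid for $e^C$. The matrix $B$ is now a nonzero generator whose zero pattern does not depend on $w$. If $aB=0$ with $a>0$, all states are recurrent. Then $B$ splits into irreducible blocks, one of size at least two.

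Apply the Sard argument of Appendix A to that block. For fixed relative weights within each class, and almost all class weights, no stationary point has $Hv_j=0$ for all $j$. The exceptional set of $\omega$ is $\sigma$-compact, hence measurable, and it is null by Fubini's theorem. Outside it, (9) and (7) give (i) as before.

For (ii), fix $C$, $S$, and a token $i_0$ with $0<\ell^C_{i_0}<1$. Put $h_i=\ell_i^C-\mathbf 1\{i\in S\}$, so that $h_{i_0}$ never vanishes. If $\sum_i\omega_ih_i$ and its gradient vanish at one point, then $\omega_{i_0}$ is a critical value of
$$-\sum_{i\ne i_0}\omega_ih_i/h_{i_0}.$$
The theorems of Sard and Fubini again give a null set. Fix normalized weights satisfying (i) and (ii).

*Step 3: uniformity.* Let $\sigma(w)=\max_i\ell_i(w)(1-\ell_i(w))$. For every $\tau>0$ there is $\kappa>0$ such that
$$\sigma(w)\ge\tau\quad\Longrightarrow\quad|\nabla e(w)|\ge\kappa\ \text{ or }\ w\in A_\kappa.\tag{15}$$
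Otherwise, take counterexamples with $\kappa\to0$. Step 1 produces a stationary point of a soft $e^C$, which is excited by (i). The Hessians and sample gradients converge, so the subsequence eventually lies in one fixed $A_\kappa$. This is a contradiction.

*Step 4: proof of (a).* By (15) and Lemmas 1 and 2, the iterations up to $n$ with $\sigma\ge\tau$ have mass $O(\log^2n)$. Hence $\liminf\sigma(w_n)=0$, and $e_\infty$ is a hard value.

If $\limsup\sigma(w_n)>0$, Step 1 and Lemma 1 give a stationary point of a soft $e^C$ with value $e_\infty$. This contradicts (ii), so $\sigma(w_n)\to0$.

The increments of $\ell_i(w_n)$ tend to zero, so each $\ell_i(w_n)$ converges to $0$ or to $1$. Now $\ell_i\ge\Phi(d_i)$, and $\ell_i$ is bounded away from $1$ when $d_i$ is bounded above. The two cases therefore give $d_i\to-\infty$ and $d_i\to+\infty$, respectively.

*Step 5: proof of (b).* Choose weights for which (15) holds for every model in the family. Let $G_i$ and $A_\kappa$ refer to the model in force. The noise terms remain martingale differences, so (10) is unchanged. Each switch raises the objective by at most one, so (12) gives
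$$\sum_{i\le n}\epsilon_i|G_i|^2=O(1+m(n)).$$

In the proof of Lemma 2, also call a window successful if it contains a switch. Its conditional success probability is still at least $\delta$, because the process agrees with the unswitched process until the first switch. The number of successful windows completed by time $n$ is $O((1+m(n))\log n)$.

By (15), the iterations up to $n$ with $\sigma\ge\tau$ have mass $O((1+m(n))\log^2n)$. Each has step size at least $\epsilon n^{-\alpha}$, so their number is $o(n)$. Finally, $|d_i|\le D$ implies $\sigma\ge\tau$ for some $\tau>0$ depending only on $D$ and $K$. ∎

## Appendix E

*Proof of Theorem 5:* Since $\psi(-z)=1-\psi(z)$, rescaling and offsetting $z=g_1-g_2$ gives the smoothed error
$$F(\lambda,b)=a_1+\int\psi(\lambda z+b)\,d\nu(z).$$
Here $\nu$ is $a_2$ times the law of $z$ under $P_2$, minus $a_1$ times its law under $P_1$.

(a) The Gaussian case is Theorem 1 after a change of scale. A Student density satisfies $(s^2+z^2)p'+2mzp=0$. With $\mathcal D=\lambda\partial_\lambda+b\partial_b$, this gives
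$$s^2\partial_b^2F+\mathcal D^2F+(2m-1)\mathcal DF=0.$$
Differentiation under the integral is valid because $(1+|z|)p$ and $(1+z^2)p'$ are bounded.

The equation is elliptic for $\lambda>0$ and has no zeroth-order term. By Hopf's strong maximum principle [19], a local minimum at $(1,0)$ makes $F$ constant nearby. The density $p$ is bounded and analytic in a complex strip, so $F(1,\cdot)$ is analytic and hence constant. Its limits at $\pm\infty$ give $a_1=a_2=F(1,0)=1/2$.

(b) Up to normalization, any finitely supported signed measure $\nu$ with both signs comes from a weighted training set on the line. The gradient and Hessian of $F$ at $(1,0)$ are
$$G=\int p(z)\binom z1d\nu,\qquad H=\int p'(z)\begin{pmatrix}z^2&z\\z&1\end{pmatrix}d\nu .$$
As $\nu$ ranges over finitely supported signed measures, the pairs $(G,H)$ form a linear space. Suppose it contains no pair with $G=0$ and $H$ positive definite.

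By separation, there is a nonzero positive semidefinite matrix $A$ with $\operatorname{tr}(AH)=0$ whenever $G=0$. Thus $\operatorname{tr}(AH)$ is a linear function of $G$ on this space. Taking point masses for $\nu$ gives
$$(A_{11}z^2+2A_{12}z+A_{22})\,p'(z)+(c_1z+c_0)\,p(z)=0 .$$
Since $p$ is even, the odd part of this identity is
$$(A_{11}z^2+A_{22})\,p'(z)+c_1z\,p(z)=0,$$
where $A_{11},A_{22}\ge0$ are not both zero.

If $A_{22}=0$, then $p$ is a multiple of a power of $|z|$, which cannot be a density on the line. If $A_{11}=0$, then $p$ is Gaussian. Otherwise $p$ is a Student density, and integrability forces $m>1/2$.

Every other $p$ therefore admits a measure $\nu$ with $G=0$ and $H$ positive definite. It has both signs, because $\int p\,d\nu=0$. By the implicit function theorem, the minimum persists under small changes of the weights.

Finally, take a small closed ball about the minimum on which $F$ is strongly convex, and cut off the loss outside a neighborhood of it. For small $\epsilon$, Doob's inequality makes the accumulated error terms in (12) uniformly small with probability at least $1/2$. On that event, iterates started near the minimum cannot reach the larger values of $F$ near the boundary of the ball. They remain in the ball, and by Lemma 1 they converge to its only stationary point. ∎

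## References

[1] M. Afify, X. Li, and H. Jiang, "Statistical analysis of minimum classification error learning for Gaussian and hidden Markov model classifiers," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, 2007.

[2] B.-H. Juang and S. Katagiri, "Discriminative learning for minimum error classification," *IEEE Trans. Signal Process.*, vol. 40, pp. 3043–3054, 1992.

[3] B.-H. Juang, W. Chou, and C.-H. Lee, "Minimum classification error rate methods for speech recognition," *IEEE Trans. Speech Audio Process.*, vol. 5, pp. 257–265, 1997.

[4] R. Schlüter and H. Ney, "Model-based MCE bound to the true Bayes' error," *IEEE Signal Process. Lett.*, vol. 8, pp. 131–133, 2001.

[5] M. Biehl, A. Ghosh, and B. Hammer, "Dynamics and generalization ability of LVQ algorithms," *J. Mach. Learn. Res.*, vol. 8, pp. 323–360, 2007.

[6] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

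[7] S. Schechtman and N. Schreuder, "The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks," arXiv:2502.05668, 2025.

[8] M. Kühn, Y. Thelge, and B. Rosenow, "A boundary-layer mechanism for one-third scaling in online softmax classification," arXiv:2605.22341, 2026.

[9] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans, "Ordering-based conditions for global convergence of policy gradient methods," in *Proc. NeurIPS*, 2023.

[10] M. Q. Lin *et al.*, "Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits," arXiv:2505.03155, 2025.

[11] D. McAllester and J. Keshet, "Generalization bounds and consistency for latent structural probit and ramp loss," in *Proc. NIPS*, 2011.

[12] J. J. Koenderink, "The structure of images," *Biol. Cybern.*, vol. 50, pp. 363–370, 1984.

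[13] J. Babaud, A. P. Witkin, M. Baudin, and R. O. Duda, "Uniqueness of the Gaussian kernel for scale-space filtering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 8, pp. 26–33, 1986.

[14] L. Caffarelli and L. Silvestre, "An extension problem related to the fractional Laplacian," *Commun. Partial Differ. Equ.*, vol. 32, pp. 1245–1260, 2007.

[15] R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang, "Convergence results for neural networks via electrodynamics," in *Proc. ITCS*, 2018.

[16] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[17] G. Heigold, H. Ney, P. Lehnen, T. Gass, and R. Schlüter, "Equivalence of generative and log-linear models," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 19, 2011.

[18] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

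[19] M. H. Protter and H. F. Weinberger, *Maximum Principles in Differential Equations*. Englewood Cliffs, NJ: Prentice-Hall, 1967.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[21] J. Souček and V. Souček, "Morse–Sard theorem for real-analytic functions," *Comment. Math. Univ. Carolin.*, vol. 13, pp. 45–51, 1972.

[22] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.
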